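# LIPSCHITZ STABLE APPROXIMATE SOLUTIONS OF THE MULTI-SOURCE WEBER PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global solutions of the multi-source Weber problem with $k\ge2$ facilities can jump when the $m$ demand points move slightly. We ask how many facilities are needed to keep the cost within a factor $C$ of the $k$-facility optimum if, up to a permutation, no facility may move more than $L$ times the largest displacement of a demand point. For equal weights, $m\ge4^k$ and $L,C\ge10^4k^3$, the answer is $2^k\big(1+\log m/\log(LC)\big)$ up to absolute constant factors, in every dimension. For equal weights and fixed $k$, $K\ge2^{k-1}$ and $L\ge1000k^2$, the best factor attainable with $K$ facilities has the exact order $m^{1/q}$, where $q=\lfloor (K-1)/(2^{k-1}-1)\rfloor$. The upper bounds come from a rule that uses only the current data. The lower bounds hold for data on a line, even when their whole motion is known in advance.

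*2020 Mathematics Subject Classification.* 90B85, 90C26, 90C31, 68W25.

*Key words and phrases.* Multi-source Weber problem, approximate solution, Lipschitz stability, mobile facility location, additional facilities.

## 1. Introduction

Suppose that $m$ weighted demand points in a Euclidean space are to be served by $k$ facilities, each point using a nearest one. The *multi-source Weber problem* (MWP), also called the *location-allocation problem* or the *Euclidean $k$-median problem*, asks for the locations that make the total weighted distance least. It goes back to Cooper [8]; see [9] for the basic properties of its solutions.

The stability of MWP under perturbations of the demand points was investigated by Cuong, Wen, Yao and Yen [10]. At pairwise distinct demand points, they proved that the optimal value is locally Lipschitz and the global solution map is upper semicontinuous. They also gave conditions under which a local solution persists. Hai et al. [15] and Long et al. [18] have recently extended this analysis to Minkowski functions and to set-valued targets. However, the global solution map need not be lower semicontinuous [10, Example 4.2], and local solutions carry no guarantee on the cost. So these results do not say whether good service can be maintained by small relocations.

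That question is the subject of mobile facility location, introduced by Bespamyatnikh et al. [3]. Approximations with bounded speed are known for the single-source problem [3, 13] and for the 2-center problem [12]. Durocher [11] showed that they do not exist for the 2-median and 3-center problems; see also [16]. In these works the number of facilities is exactly $k$. Other notions of stable clustering do not bound the speed of each facility. Lipschitz retractions of finite subset spaces [2, 17] use the Hausdorff distance, so that a center can split at no cost, and they disregard weights. Consistent and online clustering [7, 14] control the total number of changes or the total movement.

In this paper we allow $K\ge k$ facilities. Their cost must be at most $C$ times the optimal cost for $k$ facilities, and their speed at most $L$ times the largest speed of a demand point. For $k\ge2$ and equal weights, we prove the following in every dimension.

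- If $m\ge4^k$ and $L,C\ge10^4k^3$, the least possible $K$ lies between $2^{k-2}(1+\nu/3)$ and $2^{k-1}(1+3\nu)$, where $\nu=\log m/\log(LC)$.
- If $K\ge2^{k-1}$ and $L\ge1000k^2$ are fixed, the least possible $C$ has the order $m^{1/q}$, where $q=\lfloor (K-1)/(2^{k-1}-1)\rfloor$.

Thus, for fixed $k$, no bounded number of facilities gives both bounded speed and bounded ratio, while a number of order $\log m$ does. Neither statement changes if the facilities may use the past and the future of the data.

The construction borrows several ideas: the $k$-center radius with outliers [4], robust single linkage [5], and the measurement of clusters by their persistence [6]. The number $2^{k-1}$, and the doubling behind it, appear in the work of Ackerman and Dasgupta [1] on incremental clustering. The main new step is to distribute the facilities for all ranges of cluster weights over a single hierarchy, by integer quotas whose jumps depend on the data in a Lipschitz way.

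Section 2 contains the definitions. The stable rule is constructed in Section 3, and the lower bounds are proved in Section 4. Section 5 combines them into the two results above. Section 6 states two open questions.

## 2. Preliminaries

The Euclidean norm of $\mathbb R^n$ is denoted by $\|\cdot\|$, and $\bar B(z,r)$ is the closed ball with center $z$ and radius $r$. For a finite system $x=(x^1,\dots,x^K)$ of points of $\mathbb R^n$, put
$$|x|_\infty=\max_j\|x^j\|,\qquad \operatorname{dist}(z,x)=\min_j\|z-x^j\|.$$

### 2.1. The multi-source Weber problem

Let $I=\{1,\dots,m\}$. The data are $a=(a^1,\dots,a^m)\in\mathbb R^{nm}$, and demand points may coincide. The weights $s_i$ are fixed and normalized by $\min_i s_i=1$. We write $s(P)=\sum_{i\in P}s_i$ for $P\subset I$, and $W=s(I)$. For equal weights, $W=m$.

The cost of a system $x$ with any number of facilities is
$$f(x,a)=\sum_{i\in I}s_i\operatorname{dist}(a^i,x),$$
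and the optimal value for $b$ facilities is
$$v_b(a)=\min\{f(x,a)\mid x\in\mathbb R^{nb}\}.$$
Projecting a facility onto the convex hull of the demand points increases none of its distances to them. Hence the minimum is attained by facilities in that hull. Throughout, $k\ge2$ is fixed and $v=v_k$.

### 2.2. Stable rules and tracking

The cost does not depend on the order of the facilities. We therefore compare two systems of $K$ facilities by the pseudometric
$$d(x,y)=\min_\pi\max_j\|x^j-y^{\pi(j)}\|,$$
where $\pi$ ranges over the permutations of $\{1,\dots,K\}$. Let $L,C\ge1$.

**Definition 2.1.** An *$(L,C)$-rule with $K$ facilities* is a map $X:\mathbb R^{nm}\to\mathbb R^{nK}$ such that
$$d(X(a),X(\tilde a))\le L|a-\tilde a|_\infty\quad\text{and}\quad f(X(a),a)\le Cv(a)\qquad\forall a,\tilde a\in\mathbb R^{nm}.$$

Such a rule yields one with any larger number of facilities, by placing the additional ones at $a^1$.

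**Definition 2.2.** A *motion* is a map $a(\cdot):[0,T]\to\mathbb R^{nm}$ whose components $a^i(\cdot)$ are $1$-Lipschitz. An *$(L,C)$-tracking* of it with $K$ facilities is a map $x(\cdot):[0,T]\to\mathbb R^{nK}$ whose components are $L$-Lipschitz and satisfy $f(x(\tau),a(\tau))\le Cv(a(\tau))$ for all $\tau$.

A tracking may depend on the entire motion, whereas a rule sees only the current data.

**Lemma 2.3.** *If an $(L,C)$-rule with $K$ facilities exists, then every motion has an $(L,C)$-tracking with $K$ facilities.*

*Proof.* Given a positive integer $p$, reorder the systems $X(a(rT/p))$, $r=0,\dots,p$, one after another so that consecutive systems differ by at most $LT/p$ in $|\cdot|_\infty$. Linear interpolation gives $L$-Lipschitz paths. By the Arzelà–Ascoli theorem, a subsequence converges uniformly as $p\to\infty$. The limit $x(\cdot)$ has $L$-Lipschitz components and satisfies $d(x(\tau),X(a(\tau)))=0$ for every $\tau$. □

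## 3. Existence of Lipschitz stable rules

The result of this section holds for arbitrary weights.

**Theorem 3.1.** *Let $k\ge2$ and $q\ge1$ be integers, and let $\alpha,\beta\ge1$ satisfy $(\alpha\beta)^q\ge W$. Then, in every dimension $n$, there is a $(1000k^2\alpha,\ 200k^2\beta)$-rule with*
$$K=1+q\,(2^{k-1}-1)$$
*facilities.*

*Proof.* We attach a radius to each demand point and use these radii to build a hierarchy of clusters. Each cluster then receives a position and an integer quota of facilities.

Decreasing $\alpha$ and $\beta$ if necessary, we may assume that $(\alpha\beta)^q=W$. For each *level* $\ell\in\{1,\dots,q\}$, put
$$w_\ell=(\alpha\beta)^{\ell-1},\qquad \mathcal M_\ell=[w_\ell,\alpha w_\ell]\subset[1,W].$$
The intervals $[w_\ell,\alpha\beta w_\ell]$ cover $[1,W]$. Consequently,
$$\text{for each } z\in[1,W]\text{ there are }\ell\text{ and }M\in\mathcal M_\ell\text{ with } z/\beta\le M\le z. \tag{3.1}$$

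Fix $a\in\mathbb R^{nm}$. When a second data vector $\tilde a$ is considered, its objects carry a tilde, and $\delta=|a-\tilde a|_\infty$.

Let $I_i(t)=\{j\in I\mid\|a^j-a^i\|\le t\}$. For $M\in[1,W]$ and $y\in\mathbb R^{nk}$, set
$$\rho_i(M)=\min\{t\ge0\mid s(I_i(t))\ge M\},$$
$$r(y,M)=\min\big\{t\ge0\mid s(\{j\mid\operatorname{dist}(a^j,y)>t\})<M\big\}.$$
Define
$$\lambda_\ell=\min_{y\in\mathbb R^{nk}}\ \sup_{M\in\mathcal M_\ell}M\,r(y,M),\qquad
\psi_i^\ell=\min_{M\in\mathcal M_\ell}\max\Big\{\rho_i(M),\frac{\lambda_\ell}{M}\Big\},\qquad
\psi_i=\min_\ell\psi_i^\ell .$$
The function minimized in $\lambda_\ell$ is continuous, and it does not increase when the facilities are projected onto the convex hull of the data. So it has a minimizer, which we denote by $y^\ell$. The minimum in $\psi_i^\ell$ is attained because $\rho_i$ is lower semicontinuous. Thus
$$\psi_i^\ell\le t\iff\text{some }M\in\mathcal M_\ell\text{ satisfies } s(I_i(t))\ge M\text{ and }\lambda_\ell\le Mt. \tag{3.2}$$

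**Claim 1.** *The following assertions hold.*

(a) *$\lambda_\ell\le v(a)$.*

(b) *If $M\in\mathcal M_\ell$ and $\lambda_\ell\le Mt$, then the demand points farther than $t$ from $y^\ell$ have total weight less than $M$. Moreover, $\operatorname{dist}(a^i,y^\ell)\le2\psi_i^\ell$ for all $i$.*

(c) *For each $t\ge0$ there is a level $\ell$ with $\{i\mid\psi_i\le t\}=\{i\mid\psi_i^\ell\le t\}$.*

(d) *$|\psi_i^\ell-\tilde\psi_i^\ell|\le2\alpha\delta$ and $|\psi_i-\tilde\psi_i|\le2\alpha\delta$.*

Indeed, for $0\le t<r(y,M)$, the points farther than $t$ from $y$ weigh at least $M$. Hence $Mr(y,M)\le f(y,a)$, which gives (a).

The first part of (b) follows from $r(y^\ell,M)\le\lambda_\ell/M\le t$. For the second, take $t=\psi_i^\ell$ and $M$ as in (3.2). As $s(I_i(t))\ge M$, some $j\in I_i(t)$ satisfies $\operatorname{dist}(a^j,y^\ell)\le t$.

By (3.2), if $\psi_i^\ell\le t$ and $s(I_j(t))\ge s(I_i(t))$, then $\psi_j^\ell\le t$. So, for fixed $t$, the $q$ sets $\{i\mid\psi_i^\ell\le t\}$ are totally ordered by inclusion, and (c) follows.

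Finally, passing from $a$ to $\tilde a$ changes $\rho_i(M)$ by at most $2\delta$ and $r(y,M)$ by at most $\delta$. Hence $\lambda_\ell$ changes by at most $\alpha w_\ell\delta$, and $\lambda_\ell/M$ changes by at most $\alpha\delta$ for $M\in\mathcal M_\ell$. This proves (d).

For $t\ge0$, let $G_t$ be the graph on $\{i\mid\psi_i\le t\}$ in which $i$ and $j$ are adjacent when $\|a^i-a^j\|\le4t$. Let $u(i,j)$ be the least $t$ for which $i$ and $j$ lie in one component of $G_t$. Then
$$u(i,i)=\psi_i,\qquad u(i,j)\le\max\{u(i,i'),u(i',j)\}.$$
The number $u(i,j)$ is a minimum, over chains from $i$ to $j$, of a maximum of numbers of the form $\psi_{i'}$ and $\|a^{i'}-a^{j'}\|/4$. So Claim 1(d) gives
$$|u(i,j)-\tilde u(i,j)|\le2\alpha\delta. \tag{3.3}$$

**Claim 2.** *If $u(i,j)\le t$, then $\|a^i-a^j\|\le8kt$.*

By Claim 1(b) and (c), all the vertices of $G_t$ are within $2t$ of a single system $y^\ell$. Grouping them by a nearest facility partitions $G_t$ into at most $k$ cliques. A path from $i$ to $j$ with the fewest edges has at most two vertices in each clique. It therefore has fewer than $2k$ edges, each of length at most $4t$.

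Put $\Gamma_i(t)=\{j\mid u(i,j)\le t\}$. This is the component of $i$ in $G_t$ if $t\ge\psi_i$, and it is empty otherwise. For a nonempty set $P\subset I$, let $g(P)=s(P)^{-1}\sum_{j\in P}s_ja^j$. For $t\ge\psi_i$, define
$$\Phi_i(t)=\frac1t\int_t^{2t}g(\Gamma_i(\sigma))\,d\sigma,$$
with $\Phi_i(0)=a^i$ when $\psi_i=0$. Observe that
$$u(i,j)\le t\ \Longrightarrow\ \Phi_i(t)=\Phi_j(t). \tag{3.4}$$

**Claim 3.** *One has $\|\Phi_i(t)-a^i\|\le12kt$, and $\Phi_i$ is $52k$-Lipschitz on $[\psi_i,\infty)$. If $\delta>0$ and $T\ge2\psi_i+2\alpha\delta$, then*
$$\|\Phi_i(T)-\tilde\Phi_i(T)\|\le\delta+192k(k+1)\alpha\delta. \tag{3.5}$$

To see this, put $\varphi(\sigma)=g(\Gamma_i(\sigma))-a^i$. Claim 2 gives $\|\varphi(\sigma)\|\le8k\sigma$, and integration yields the first estimate. The map $\Phi_i$ is continuous, and it is locally Lipschitz for $t>0$. Almost everywhere,
$$\|\Phi_i'(t)\|=\Big\|\frac{2\varphi(2t)-\varphi(t)}t-\frac1{t^2}\int_t^{2t}\varphi(\sigma)\,d\sigma\Big\|\le32k+8k+12k=52k .$$

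We turn to (3.5). Choose $\ell$ with $\psi_i=\psi_i^\ell$, and choose $M$ as in (3.2) for $t=\psi_i$. Divide the points within $\psi_i$ of $y^\ell$ into at most $k$ groups according to a nearest facility. Call a group *heavy* if its weight is at least $M$.

Let $P$ be a heavy group or the set $I_i(\psi_i)$. It has weight at least $M$ and diameter at most $2\psi_i$. Hence $\psi_j\le2\psi_i$ for all $j\in P$ by (3.2), and $P$ is a clique of $G_\sigma$ whenever $\sigma\ge2\psi_i$. For such $\sigma$, the component $\Gamma_i(\sigma)$ therefore has weight at least $M$ and contains every heavy group that it meets.

Put $\omega_j=s_j/s(P)$ if $j$ lies in a heavy group $P$, and $\omega_j=s_j/M$ otherwise. Each group contributes at most $1$ to $\sum_j\omega_j$. By Claim 1(b), so do all the remaining points together. Thus $\sum_j\omega_j\le k+1$.

Let $\Gamma=\Gamma_i(\sigma)$ with $\sigma\ge2\psi_i$. By the properties of $\Gamma$ just established, $s_j/s(\Gamma)\le\omega_j$ for all $j\in\Gamma$. Hence, for every nonempty $P\subset\Gamma$,
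$$\|g(\Gamma)-g(P)\|=\Big\|\sum_{j\in\Gamma\setminus P}\frac{s_j}{s(\Gamma)}\big(a^j-g(P)\big)\Big\|\le8k\sigma\sum_{j\in\Gamma\setminus P}\omega_j. \tag{3.6}$$

Set $\gamma=2\alpha\delta$ and $\chi(\sigma)=\sum_{j\in\Gamma_i(\sigma)}\omega_j$. For $\sigma\in[T,2T]$, both $\Gamma_i(\sigma)$ and $\tilde\Gamma_i(\sigma)$ are nonempty. By (3.3), both contain $\Gamma_i(\sigma-\gamma)$ and are contained in $\Gamma_i(\sigma+\gamma)$. Apply (3.6) twice with $\sigma+\gamma\le3T$ in place of $\sigma$, and use $\|g(P)-\tilde g(P)\|\le\delta$. This gives
$$\|g(\Gamma_i(\sigma))-\tilde g(\tilde\Gamma_i(\sigma))\|\le\delta+48kT\big(\chi(\sigma+\gamma)-\chi(\sigma-\gamma)\big).$$
Since $\chi$ is nondecreasing with values in $[0,k+1]$, the integral of the last difference is at most $2\gamma(k+1)$. Averaging over $[T,2T]$ proves (3.5).

Next we count, for each level, how many of the $k$ facilities are already committed at a given scale. Put
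$$e_\ell(i,j)=\min\Big\{u(i,j),\ 2\big(u(i,j)-\max\{\psi_i^\ell,\psi_j^\ell\}\big)\Big\},$$
and note that $e_\ell(i,i)\le0$. Call $P\subset I$ *$(\ell,t)$-separated* if $e_\ell(i,j)>t$ for all distinct $i,j\in P$. Let $\kappa_\ell(t)$ be the largest size of such a set.

**Claim 4.** *One has $1\le\kappa_\ell(t)\le k$ for every $t\ge0$.*

Among any $k+1$ indices, two, say $i$ and $j$, share a nearest facility in $y^\ell$. By Claim 1(b), $\|a^i-a^j\|\le4\max\{\psi_i^\ell,\psi_j^\ell\}$. So $u(i,j)\le\max\{\psi_i^\ell,\psi_j^\ell\}$, and $e_\ell(i,j)\le0$. The lower bound holds because singletons are separated.

On the set $\{i\mid2\psi_i\le t\}$, the relation $u(i,j)\le t$ is an equivalence. We call its classes *$t$-clusters*. If $t\le t'$, each $t$-cluster lies in exactly one $t'$-cluster. A level $\ell$ is *present* in a $t$-cluster $Q$ if $2\psi_i^\ell\le t$ for some $i\in Q$. The *quota* of $Q$ is
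$$N(Q,t)=1+\sum_{\ell\text{ present in }Q}\big(2^{k-\kappa_\ell(t)}-1\big).$$
By Claim 4, it is a positive integer.

**Claim 5.** *Let $0\le t\le t'$, and let $Q_1,\dots,Q_p$ be the $t$-clusters contained in a $t'$-cluster $Q'$. Then $\sum_{r=1}^pN(Q_r,t)\le N(Q',t')$.*

We may suppose that $p\ge1$. Let $p_\ell$ be the number of the clusters $Q_r$ in which $\ell$ is present. We first show that
$$\kappa_\ell(t)\ge\kappa_\ell(t')+p_\ell-1\quad\text{whenever } p_\ell\ge1. \tag{3.7}$$
From each of these $p_\ell$ clusters, pick an index $i$ with $2\psi_i^\ell\le t$, and let $Z$ be the set so obtained. Distinct $i,i'\in Z$ satisfy $u(i,i')>t$, so $Z$ is $(\ell,t)$-separated.

Let $P$ be an $(\ell,t')$-separated set of size $\kappa_\ell(t')$. Call $j\in P$ *bad* if $e_\ell(j,i)\le t$ for some $i\in Z$. In particular, all elements of $P\cap Z$ are bad. For a bad $j$ and a corresponding $i$, the definition of $e_\ell$ and the inequality $\psi_i^\ell\le t/2$ give
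$$u(j,i)\le\max\{t,\ \psi_j^\ell+t/2\}.$$
If two distinct indices $j,j'$ were bad, then, since $Z\subset Q'$, we would have
$$u(j,j')\le\max\big\{t',\ \max\{\psi_j^\ell,\psi_{j'}^\ell\}+t/2\big\}.$$
This implies $e_\ell(j,j')\le t'$, a contradiction. So at most one index is bad. Deleting it from $P$ and adding $Z$ gives an $(\ell,t)$-separated set, which proves (3.7).

If $p_\ell\ge1$, then $\ell$ is present in $Q'$. From (3.7) and $2^{p_\ell-1}\ge p_\ell$ we get
$$2^{k-\kappa_\ell(t')}-1\ \ge\ p_\ell\big(2^{k-\kappa_\ell(t)}-1\big)+(p_\ell-1).$$
By Claim 1(c), applied to $t/2$, some level has $p_\ell=p$. Summing over the levels with $p_\ell\ge1$, we obtain
$$N(Q',t')\ge1+\sum_\ell p_\ell\big(2^{k-\kappa_\ell(t)}-1\big)+(p-1)=\sum_{r=1}^pN(Q_r,t),$$
as claimed.

We can now define the rule. Call the numbers $2\psi_i^\ell$, $u(i,j)$ and $e_\ell(i,j)$ *critical*. The $t$-clusters and their quotas depend only on which critical numbers are at most $t$. Let $t_0=0$, and let $t_1<\dots<t_h$ be the distinct positive critical values. For each $r\in\{0,\dots,h\}$ and each $t_r$-cluster $Q$, choose $i\in Q$ and create
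$$N(Q,t_r)-\sum_{Q''}N(Q'',t_{r-1}) \tag{3.8}$$
*tokens* with *index* $i$ and *height* $t_r$. Here $Q''$ ranges over the $t_{r-1}$-clusters in $Q$, and the sum is zero for $r=0$. By Claim 5, (3.8) is a nonnegative integer. Induction on $r$ shows that, for every $t\ge0$ and every $t$-cluster $Q$,
$$\text{exactly }N(Q,t)\text{ tokens have index in }Q\text{ and height at most }t. \tag{3.9}$$

At $t=t_h$, the only cluster is $I$, every level is present in it, and every $\kappa_\ell$ equals $1$. So there are $1+q(2^{k-1}-1)=K$ tokens in all. Let $X(a)$ consist of one facility at $\Phi_i(t)$ for each token with index $i$ and height $t$. By (3.4), the choice of the indices does not affect the locations.

**Claim 6.** *One has $f(X(a),a)\le200k^2\beta\,v(a)$.*

Given $i\in I$, put $t=2\psi_i$. By (3.9), the $t$-cluster of $i$ contains the index of a token of height at most $t$. Claims 2 and 3 then give
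$$\operatorname{dist}(a^i,X(a))\le8kt+12kt=40k\psi_i. \tag{3.10}$$

Take an optimal system $\bar x\in\mathbb R^{nk}$ and assign every demand point to a nearest facility. Consider a facility $\bar x^j$ that serves at least one point. Let $z_j\ge1$ be the weight that it serves, and let $c_j$ be the cost of this service, so that $\sum_jc_j=v(a)$.

The points assigned to $\bar x^j$ and lying within $2c_j/z_j$ of it weigh at least $z_j/2$. Let $a^i$ be one of them, and put $z=\max\{1,z_j/2\}$. Since $s_i\ge1$, we have $\rho_i(z)\le4c_j/z_j$. By (3.1) and Claim 1(a),
$$\psi_i\le\max\Big\{\frac{4c_j}{z_j},\frac{\beta v(a)}z\Big\}\le\frac{4\beta v(a)}{z_j}.$$
Together with (3.10), this yields $z_j\operatorname{dist}(\bar x^j,X(a))\le2c_j+160k\beta v(a)$. Therefore
$$f(X(a),a)\le\sum_j\big(c_j+z_j\operatorname{dist}(\bar x^j,X(a))\big)\le(3+160k^2\beta)\,v(a),$$
and the claim follows.

**Claim 7.** *For all $\tilde a$ sufficiently close to $a$, one has $d(X(a),X(\tilde a))\le1000k^2\alpha\delta$.*

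Suppose that $\delta>0$, and put $\varepsilon=9\alpha\delta$. Let $\delta$ be so small that $2\varepsilon<t_{r+1}-t_r$ for all $r$, where $t_{h+1}=\infty$. By Claim 1(d) and (3.3), each critical number changes by at most $8\alpha\delta<\varepsilon$. Hence, for $t_r+\varepsilon\le t\le t_{r+1}-\varepsilon$, the clusters and quotas of $\tilde a$ at $t$ coincide with those of $a$ at $t_r$.

Fix a $t_r$-cluster $Q$ of $a$. Apply (3.9) to $\tilde a$ at $t_r+\varepsilon$ and, if $r\ge1$, at $t_r-\varepsilon$. It follows that the number of tokens of $\tilde a$ with index in $Q$ and height in $(t_r-\varepsilon,t_r+\varepsilon]$ equals (3.8). Match them with the tokens of $a$ created for $Q$ at height $t_r$. These families are disjoint for different pairs $(Q,r)$, and both data vectors have $K$ tokens. So we obtain a bijection.

Let a token with index $i$ and height $t_r$ be matched with a token with index $j$ and height $\tilde t$. Put $T=t_r+\varepsilon$. Then $T\ge2\psi_i+2\alpha\delta$ and $0\le T-\tilde t\le2\varepsilon$. As $u(i,j)\le t_r$, (3.3) and (3.4) give $\tilde\Phi_i(T)=\tilde\Phi_j(T)$. By Claim 3 and $k\ge2$,
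$$\begin{aligned}
\|\Phi_i(t_r)-\tilde\Phi_j(\tilde t)\|
&\le\|\Phi_i(t_r)-\Phi_i(T)\|+\|\Phi_i(T)-\tilde\Phi_i(T)\|+\|\tilde\Phi_j(T)-\tilde\Phi_j(\tilde t)\|\\
&\le156k\varepsilon+\delta+192k(k+1)\alpha\delta\\
&\le1000k^2\alpha\delta .
\end{aligned}$$
This proves Claim 7.

Finally, let $a$ and $\tilde a$ be arbitrary. Claim 7 holds at every point, so $X$ is continuous with respect to $d$. Hence the set of $\tau\in[0,1]$ satisfying
$$d\big(X(a),X(a+\tau(\tilde a-a))\big)\le1000k^2\alpha\,\tau\delta$$
is closed, and it contains $0$. By Claim 7 and the triangle inequality, its largest element cannot be less than $1$. Together with Claim 6, this completes the proof. □

## 4. Motions that require many facilities

By Lemma 2.3, a lower bound for trackings is also a lower bound for rules. We prove one by means of a single motion.

**Theorem 4.1.** *Let all weights equal $1$, and let $L,C\ge1$. Let $2\le b\le k$ and $q\ge0$ be integers, and put*
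$$\theta_b=\big\lceil3\cdot2400^{\,b-1}L^{2b-3}C\big\rceil .$$
*If $m\ge2^k\theta_b^{\,q}$, then there is a motion of $m$ points on a line in $\mathbb R^n$ every $(L,C)$-tracking of which uses at least*
$$2^{k-b}\big(1+(q+1)(2^{b-1}-1)\big)$$
*facilities.*

*Proof.* Fix a unit vector $\xi\in\mathbb R^n$, and put $\Lambda=20L$.

Consider a motion $a(\tau)$, $\tau\in[0,1]$, of unit-weight points on the line $\mathbb R\xi$, all of which are at the origin at times $0$ and $1$. We call it a *trap* with *budget* $b'$, *count* $R$ and *tolerance* $E>0$ if it has the following property. Whenever finitely many facilities move along $L$-Lipschitz paths in $\mathbb R^n$ and
$$f(x(\tau),a(\tau))\le Cv_{b'}(a(\tau))+E\quad\text{for all }\tau, \tag{4.1}$$
at least $R$ of them visit $\bar B(0,L)$. The *size* of the trap is its number of points.

To *run a trap at the point $z$ with scale $T$* means to move its points along $z+Ta^i(\tau/T)$, $\tau\in[0,T]$. The tolerance then becomes $TE$, and the ball becomes $\bar B(z,LT)$.

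**Claim 8.** *Let $p\ge1$, and let traps $\mathcal T_0,\dots,\mathcal T_p$ have sizes $m_r$, budgets $b_r$, counts $R_r$ and tolerances $E_r$. Suppose that an integer $b'$ and a number $E>0$ satisfy*

(i) *$b'\ge b_r+p-r+1$ and $E\le\Lambda^{r-1}E_r$ for $r=1,\dots,p$,*

*and one of the following conditions:*

(ii) *$b'\ge b_0+p$ and $E\le E_0$;*

(ii′) *$b'\ge b_0$ and $E+2C\sum_{r=1}^pm_r\Lambda^r\le E_0$.*

*Then there is a trap with size $\sum_rm_r$, budget $b'$, count $\sum_rR_r$ and tolerance $E/(3\Lambda^p)$.*

Take groups of $m_0,\dots,m_p$ points at the origin. During the time interval $[0,\Lambda^p]$, move group $r$ to $\Lambda^r\xi$ for each $r\ge1$. From the time $\tau_0=\Lambda^p$ on, perform the following phases in order, keeping the groups not mentioned at rest.

- In phase $0$, group $0$ runs $\mathcal T_0$ at the origin with scale $1$.
- In phase $r\in\{1,\dots,p\}$, group $r-1$ first goes to the origin, or waits there, for a time $\Lambda^{r-1}$. Then group $r$ runs $\mathcal T_r$ at $\Lambda^r\xi$ with scale $\Lambda^{r-1}$.

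Since $\Lambda\ge20$, phase $r\ge1$ ends by the time $\tau_0+4\Lambda^{r-1}$. After the last phase, return group $p$ to the origin and wait until the time $3\Lambda^p$.

Suppose that facilities of speed at most $L$ satisfy (4.1) throughout this motion. While $\mathcal T_r$ runs, with $r\ge1$, the other groups occupy $p-r+1$ locations: the origin and the points $\Lambda^j\xi$ with $j>r$. By (i), the value $v_{b'}$ of all the data is at most the value $v_{b_r}$ of group $r$. Also, the cost of serving group $r$ is at most the total cost. Hence the defining inequality of the scaled trap $\mathcal T_r$ holds, and at least $R_r$ facilities visit $\bar B(\Lambda^r\xi,L\Lambda^{r-1})$ during phase $r$. At the time $\tau_0$, these facilities were in
$$\bar B(\Lambda^r\xi,5L\Lambda^{r-1})=\bar B(\Lambda^r\xi,\Lambda^r/4). \tag{4.2}$$

Under (ii), the same reasoning applies to phase $0$. Under (ii′), serve all the data by an optimal system of $b_0$ facilities for group $0$, chosen in $\bar B(0,1)$. The other groups add at most $2\sum_{r\ge1}m_r\Lambda^r$ to its cost, so the defining inequality of $\mathcal T_0$ holds again. In both cases, at least $R_0$ facilities were in $\bar B(0,2L)$ at the time $\tau_0$.

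This ball and the balls (4.2) are pairwise disjoint, and all lie in $\bar B(0,3L\Lambda^p)$. Dividing space and time by $3\Lambda^p$ proves Claim 8.

With $p=1$ and condition (ii), the claim gives a *doubling step*: two traps with budget $b'$, count $R$ and tolerance $E$ combine into one with budget $b'+1$, count $2R$ and tolerance $E/(3\Lambda)$. Their sizes add.

**Claim 9.** *For positive integers $j$ and $\mu$, there are traps of every size at least $2^{j-1}\mu$ with budget $j$, count $2^{j-1}$ and tolerance $L\mu/(3\Lambda)^{j-1}$.*

For $j=1$, keep at least $\mu$ points at the origin. Then (4.1) with $E=L\mu$ forces $\operatorname{dist}(0,x(\tau))\le L$. The general case follows by the doubling step.

Write $\theta=\theta_b$ and $\mu_r=\theta^{q-r}$ for $r=0,\dots,q$.

**Claim 10.** *For each $r\in\{0,\dots,q\}$, there are traps of every size at least $2^{b-1}(\mu_0+\dots+\mu_r)$ with budget $b$, count $1+(r+1)(2^{b-1}-1)$ and tolerance $L\mu_r/(3\Lambda)^{b-1}$.*

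For $r=0$, this is Claim 9. Let $r\ge1$. We apply Claim 8 with $p=b-1$, $b'=b$ and $E=3^{2-b}L\mu_r$. As $\mathcal T_0$, take a trap given by the assertion for $r-1$. As $\mathcal T_j$, $1\le j\le b-1$, take the trap of Claim 9 with budget $j$, $\mu=\mu_r$ and size exactly $2^{j-1}\mu_r$.

Condition (i) holds because $j+p-j+1=b$ and $\Lambda^{j-1}E_j=3^{1-j}L\mu_r\ge E$. Condition (ii′) holds because
$$E+2C\sum_{j=1}^{b-1}2^{j-1}\mu_r\Lambda^j\le3C\mu_r(2\Lambda)^{b-1}\le\frac{L\theta\mu_r}{(3\Lambda)^{b-1}}=E_0,$$
where we used $6\Lambda^2=2400L^2$. The count increases by $1+2+\dots+2^{b-2}=2^{b-1}-1$, and the size increases by $(2^{b-1}-1)\mu_r$. The new tolerance is $E/(3\Lambda^{b-1})=L\mu_r/(3\Lambda)^{b-1}$. This proves Claim 10.

Since $\mu_0+\dots+\mu_q\le2\theta^q$, Claim 10 with $r=q$ provides traps of every size at least $2^b\theta^q$. After $k-b$ doubling steps, we have traps of every size $m\ge2^k\theta^q$ with budget $k$ and count $2^{k-b}\big(1+(q+1)(2^{b-1}-1)\big)$. Every $(L,C)$-tracking of such a trap satisfies (4.1), and the theorem follows. □

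**Remark 4.2.** The stability theorems of [10] for MWP assume pairwise distinct demand points. For $n\ge2$, this assumption does not remove the obstruction. Translate the $m$ trajectories of the final trap by distinct vectors orthogonal to $\xi$, of length at most $E/((C+1)m)$, where $E$ is the tolerance. The points are then distinct at all times, and both $f$ and $v$ change by at most $E/(C+1)$. So an $(L,C)$-tracking of the new motion satisfies (4.1) for the old one.

The next example shows that the total weight $W$ cannot be replaced by $m$ in Theorem 3.1.

**Example 4.3.** Let $k=b=2$ and $\theta=\theta_2$. The smallest trap constructed in the proof of Claim 10 for $r=q$ consists of $q+2$ groups, of sizes $\theta^q,\theta^q,\theta^{q-1},\dots,1$. The points of each group move together. Replacing each group by one point of the corresponding weight changes neither $f$ nor $v$. The count of the trap is $q+2$. Thus, for any $L,C\ge1$ and $m\ge2$, there are weights and a motion of $m$ demand points for which an $(L,C)$-tracking of the two-source problem needs $m$ facilities.

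## 5. The least number of facilities and the best ratio

In this section all weights equal $1$, and the dimension $n\ge1$ is arbitrary. Let $K_{\rm rule}$ be the least number of facilities of an $(L,C)$-rule. Let $K_{\rm track}$ be the least $K$ such that every motion has an $(L,C)$-tracking with $K$ facilities.

**Theorem 5.1.** *Let $k\ge2$, $m\ge4^k$ and $L,C\ge10^4k^3$. Put $\nu=\log m/\log(LC)$. Then*
$$2^{k-2}\Big(1+\frac\nu3\Big)\le K_{\rm track}\le K_{\rm rule}\le2^{k-1}(1+3\nu).$$

*Proof.* The middle inequality is Lemma 2.3.

For the last one, put $\alpha=L/(1000k^2)$ and $\beta=C/(200k^2)$. Since $LC\ge10^8k^6$, we have $(LC)^{2/3}\ge2\cdot10^5k^4$, and hence $\alpha\beta\ge(LC)^{1/3}$. So Theorem 3.1 applies with $q=\lceil3\nu\rceil$, and it gives $K_{\rm rule}\le2^{k-1}q\le2^{k-1}(1+3\nu)$.

For the first one, note that $\theta_2=\lceil7200LC\rceil\le(LC)^{3/2}$. With $q=\lfloor\nu/3\rfloor$, we get $2^k\theta_2^{\,q}\le2^k\sqrt m\le m$. Theorem 4.1 with $b=2$ gives $K_{\rm track}\ge2^{k-2}(q+2)\ge2^{k-2}(1+\nu/3)$. □

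When the number of facilities and the speed are fixed, the exponents in Sections 3 and 4 agree exactly.

**Theorem 5.2.** *Let $k\ge2$, $K\ge2^{k-1}$ and $L\ge1000k^2$, and put*
$$q=\Big\lfloor\frac{K-1}{2^{k-1}-1}\Big\rfloor .$$

(a) *There is an $(L,\,200k^2m^{1/q})$-rule with $K$ facilities.*

(b) *If every motion has an $(L,C)$-tracking with $K$ facilities, in particular if an $(L,C)$-rule with $K$ facilities exists, then $C\ge(70L)^{-2k}m^{1/q}$.*

*Proof.* Assertion (a) follows from Theorem 3.1 with $\alpha=1$ and $\beta=m^{1/q}$.

For (b), observe that $K<1+(q+1)(2^{k-1}-1)$. By Theorem 4.1 with $b=k$, we must have $m<2^k\theta_k^{\,q}$. Therefore
$$m^{1/q}\le2^k\theta_k\le8\cdot4800^{\,k-1}L^{2k-3}C\le(70L)^{2k}C. \qquad\square$$

The restriction $K\ge2^{k-1}$ cannot be dropped. By Theorem 4.1 with $q=0$, fewer facilities are insufficient for all $L$ and $C$ once $m\ge2^k$.

For two sources, the whole trade-off between speed, ratio and number of facilities is determined up to absolute constants.

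**Corollary 5.3.** *Let $k=2$ and $K\ge2$. If every motion has an $(L,C)$-tracking with $K$ facilities, then $LC\ge m^{1/(K-1)}/30000$. Conversely, an $(L,C)$-rule with $K$ facilities exists whenever $L\ge4000$, $C\ge800$ and $LC\ge3.2\cdot10^6\,m^{1/(K-1)}$.*

*Proof.* Take $q=K-1$. Under the first hypothesis, Theorem 4.1 gives $m<4\lceil7200LC\rceil^q$, which implies the stated bound. The converse is Theorem 3.1 with $\alpha=L/4000$ and $\beta=C/800$. □

## 6. Conclusions

Additional facilities make it possible to solve the multi-source Weber problem approximately by a globally Lipschitz rule, with constants independent of the dimension. For equal weights, $m\ge4^k$ and $L,C\ge10^4k^3$, their least number has been found up to an absolute factor. For equal weights and fixed $K\ge2^{k-1}$ and $L\ge1000k^2$, the growth exponent of the best ratio has been found exactly. The rule requires the minima $\lambda_\ell$, and no claim is made about the cost of computing it.

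Two questions remain open.

(Q1) *For equal weights and fixed $k\ge3$, $K\ge2^{k-1}$ and $C\ge200k^2$, what is the growth exponent of the least speed $L$ as $m\to\infty$?* By Theorems 3.1 and 4.1, it lies between $1/(\lfloor K/2^{k-2}\rfloor-1)$ and $1/\lfloor(K-1)/(2^{k-1}-1)\rfloor$.

(Q2) *Are there absolute constants $L$ and $C$, independent of $k$ and $n$, such that every motion of $m\ge2$ equally weighted points has an $(L,C)$-tracking with $O(2^k\log m)$ facilities?*
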